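\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\title{Interruptions of Advice:\\ A Short Proof of the Lashkery--Lukyanov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An adviser with career concerns may hold back a worthwhile project so that workers lose the know-how that makes her judgment cheap to test. Lashkery and Lukyanov (2026) show that this happens in a sequential equilibrium under five conditions. They verify the conditions at a numerical example and show that the focal equilibrium path survives near it. This paper gives a simpler, self-contained proof of their whole theorem. Continuation values in the example are bounded by step functions built from five constants, and checking the bounds takes nine inequalities that can be evaluated by hand. The same inequalities show that all five conditions hold on an open neighborhood of the example. No separate construction is therefore needed for robustness, and the form of the entire recommendation policy persists on that neighborhood.
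\end{abstract}

\medskip
\noindent\textit{Keywords:} reputation; career concerns; knowledge transmission; sequential equilibrium; dynamic programming.

\section{Introduction}\label{sec:intro}

Suppose a consultant tells an engineer that the usual method will not be enough for her next job. An engineer who learned the method from her predecessor may try it anyway, and everyone then sees whether the consultant was right. An engineer who would first have to work the method out may prefer an expensive but safe alternative, which reveals little. By holding back one job, the consultant can break the chain of instruction and face the second engineer in place of the first.

\citet{LL2026} show that such a pause can be part of an equilibrium. Their main result, Theorem~4.1, gives five sufficient conditions, asserts that a numerical example meets them, and extends the focal path to nearby parameters. Most of the effort goes into the last two assertions. The example is verified using an upper envelope with a quadratic piece, derivative estimates for three deviation bounds, and a three-stage recursion whose fractions exceed forty digits. Robustness requires a second argument. It combines a divisibility property of the reachable posterior odds, a truncation of the horizon, and a new equilibrium construction by fixed-point and selection methods.

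The present paper replaces both arguments with one table. Two observations about the example make this possible. First, a test that the adviser is supposed to refuse cannot have both of its outcomes land where continuation values are high. If confirmation would lift her reputation to $2/5$ or more, where she is safe from the test, then disconfirmation leaves it at $1/4$ or more, away from the low beliefs at which testing costs her little. A crude constant bound is therefore enough below $1/4$. Second, at every low reputation, either the current net return is sizable or one confirmation leads to the region in which she pauses. A single positive constant therefore bounds her value with an experienced worker from below, and no recursion is needed.

The resulting bounds are step functions whose jumps move with the primitives. They are verified by strict inequalities, so they remain valid near the example. This gives slightly more than the original theorem, which allows recommendations away from the focal path to change under perturbation. Like the original, the result concerns existence, and it says nothing about uniqueness.

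\subsection{Related literature}

The model, the five conditions, the example and the theorem are due to \citet{LL2026}, whose proof is the only earlier one I know. I also keep several of their ideas: charging evaluation as a variance cost, comparing the policy's value with sub- and supersolutions, relating the values in the two knowledge states, and letting the adviser randomize after off-path learning. Their bounds are already constant on most intervals, and the beliefs $2/7$ and $8/23$ appear among their breakpoints. What is new is the step at $1/4$, the constant floor at low beliefs, and the derivation of robustness from the same bounds. Every step borrowed from their paper is proved again here.

That concern for reputation can deter informative projects goes back to \citet{HR1986}. In a related advice model, \citet{LV2026} also subtract the value of permanent silence, and they obtain an open set of parameters from explicit strict bounds. The dynamic programming tools are those of \citet{Blackwell1965} and \citet{Denardo1967}.

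Section~\ref{sec:model} recalls the model, and Section~\ref{sec:workers} treats the workers' decisions and the cost of evaluation. Section~\ref{sec:equilibrium} states the theorem. Section~\ref{sec:loss} gives a hand proof of a counterfactual originally checked by computer, and Section~\ref{sec:conclusion} concludes. The appendix lists the conditions and proves the theorem.

\section{The model}\label{sec:model}

\subsection{Projects and evidence}

At dates $t=0,1,\ldots$, a long-lived adviser faces successive short-lived workers. Nobody, including the adviser, observes her ability $\theta\in\{B,G\}$. Her \emph{reputation} $p$ is the public probability of $G$. At each date she releases a project, together with a warning that it is difficult, or withholds it. Withholding yields no surplus and no signal.

The worker publicly chooses how to carry out a released project. \emph{Standard implementation}, $\M$, yields $0$ if the warning is correct and $1$ otherwise. The warning is correct with probability $q_\theta$, where $0<q_B<q_G<1$. The cost is $c_M$ for an experienced worker ($K=1$) and $c_M+b$ for an inexperienced one ($K=0$), with $b>0$. \emph{Intensive implementation}, $\Hact$, yields $1$ and costs $c_H$. With probability $\varepsilon\in(0,1)$ it also produces an assessment, which is favorable with probability $a_\theta$, where $0<a_B<a_G<1$. Outcomes and assessments are public and are drawn afresh at each date, given $\theta$ and the implementation.

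Put $q(p)=pq_G+(1-p)q_B$ and $a(p)=pa_G+(1-p)a_B$. The worker maximizes expected surplus,
\[
U_M(p,k)=1-q(p)-c_M-(1-k)b\qquad\text{or}\qquad U_H=1-c_H,
\]
and breaks ties in favor of $\Hact$. The posteriors after a correct warning, an incorrect warning, a favorable assessment and an unfavorable one are
\[
p^+=\frac{pq_G}{q(p)},\qquad p^-=\frac{p(1-q_G)}{1-q(p)},\qquad
p^1=\frac{pa_G}{a(p)},\qquad p^0=\frac{p(1-a_G)}{1-a(p)}.
\]
Each is an increasing bijection of $[0,1]$, and $p^-\le p\le p^+$. Omitting the argument $p$ where it is clear, write
\[
\cP_Mf=qf(p^+)+(1-q)f(p^-),\qquad
\cP_Hf=(1-\varepsilon)f(p)+\varepsilon[af(p^1)+(1-a)f(p^0)].
\]

\subsection{Learning, preferences, and equilibrium}

When $\M$ is chosen, and before its outcome, the next worker privately draws an independent cost $\kappa\sim U[0,\bar\kappa]$. She becomes experienced if she pays it, and she weighs it, undiscounted, against the surplus from her own project. In every other case she is inexperienced. Her decision is private, and $x$ denotes the public probability that the active worker is experienced. The first worker's experience is independent of $\theta$.

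With $Y_t$ denoting the realized surplus of the date-$t$ project, the adviser maximizes
\[
\E\sum_{t\ge0}\delta^t[Y_t+\beta r(p_{t+1})],\qquad r(p)=2p-p^2,\qquad 0<\delta<1,\quad\beta>0.
\]
A \emph{factorized Markov stationary sequential equilibrium} consists of sequentially rational strategies that depend on the public history only through $(p,x)$, together with beliefs under which $\theta$ and $K$ are independent given that history. As in \citet{KW1982}, the beliefs must be consistent, that is, limits of Bayesian beliefs under completely mixed strategies that converge to the equilibrium ones.

\begin{lemma}\label{lem:beliefs}
Under any behavioral strategies, $\theta$ is independent of the workers' private information given the public history, and only outcomes and assessments move reputation. If the incoming worker learns after $\M$ at $p$ exactly when $\kappa\le\bar\kappa\xi(p)$, where $\xi(p)\in[0,1]$, then there are consistent beliefs with $x'=\xi(p)$ after $\M$ and $x'=0$ otherwise.
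\end{lemma}

\begin{proof}
Given $\theta$, the likelihood of a history, including its private components, is a product of factors for draws and decisions. Only the factors for outcomes and assessments involve $\theta$, and these involve no private variable. This proves the first claim.

Now replace each decision, independently with probability $\eta$, by a fair coin toss. Reputation after a given history does not depend on $\eta$. The learner acts on a fresh cost before the outcome, so $x'=(1-\eta)\xi(p)+\eta/2$ after $\M$, and $x'=0$ otherwise. Let $\eta\to0$. Posterior probabilities concerning earlier private variables are bounded rational functions of $\eta$, so they converge too.
\end{proof}

\section{Implementation and learning}\label{sec:workers}

\subsection{Who uses the standard procedure?}

Let $d=q_G-q_B$ and $D=c_H-c_M$, and assume
\begin{equation}\label{eq:interior}
q_B+b<D<q_G.
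\end{equation}
Then $p_R=(D-b-q_B)/d$ and $p_T=(D-q_B)/d$ satisfy $0<p_R<p_T<1$, and
\[
U_M(p,0)-U_H=d(p_R-p),\qquad U_M(p,1)-U_H=d(p_T-p).
\]
An inexperienced worker thus chooses $\M$ exactly when $p<p_R$, and an experienced one exactly when $p<p_T$. They differ on the \emph{knowledge-sensitive region} $I=[p_R,p_T)$. Experience raises the surplus from a released project by
\[
g(p)=\min\bigl\{b,\ d\max\{p_T-p,0\}\bigr\}.
\]

\subsection{Who learns it?}

Assume also that
\begin{equation}\label{eq:learn}
(D-q_B)(q_G-D)>b(1-D)>\bar\kappa.
\end{equation}
Since $p-p^-=dp(1-p)/(1-q)$ and $q(p_T)=D$, the first inequality gives
\[
p_T-p^-(p_T)=\frac{(D-q_B)(q_G-D)}{d(1-D)}>\frac bd=p_T-p_R.
\]
Hence $p^-<p_R$ whenever $p\le p_T$. One formula now describes learning both on and off the equilibrium path.

\begin{lemma}\label{lem:learning}
Assume \eqref{eq:interior} and \eqref{eq:learn}, and fix $\widehat x:I\to(0,1)$. Let the adviser always release outside $I$. In $I$, let her release if $x<\widehat x(p)$ and withhold if $x>\widehat x(p)$. There are release probabilities at the cutoffs, and a function $\xi$, such that learning exactly when $\kappa\le\bar\kappa\xi(p)$ is optimal given the public conjecture $x'=\xi(p)$. For $p<p_T$, $\xi(p)=1$ and learning is strictly optimal at every cost.
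\end{lemma}

\begin{proof}
As a convention, set $\widehat x=1$ outside $I$. Define
\[
v(p)=[1-q(p)]\,g(p^-)/\bar\kappa,\qquad \xi(p)=\min\{v(p),\widehat x(p^-)\}.
\]
Each belief in $I$ equals $p^-$ for exactly one $p$, and then $v(p)>0$. At its cutoff, let the adviser release with probability $\xi(p)/v(p)$.

Fix $p$, and let $\rho$ be the release probability at $(p^-,\xi(p))$. If this state is a cutoff in $I$, then $\rho v=\xi$. Otherwise $\rho=1$ and $\xi=\min\{v,1\}$. In both cases $\xi=\min\{\rho v,1\}$.

A private learning decision does not affect $x'$. If $p\ge p_T$, then $g(p^+)=0$, so the expected benefit of learning is $\bar\kappa\rho v$ and the stated rule is optimal. If $p<p_T$, then $p^-<p_R$ and $q(p)<D$. Thus $\rho=1$ and $v>b(1-D)/\bar\kappa>1$. It follows that $\xi=1$ and that the benefit is at least $\bar\kappa v>\bar\kappa$.
\end{proof}

\subsection{What evaluation costs the adviser}

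The variance of next period's reputation is $J_M$ under $\M$ and $\varepsilon J_H$ under $\Hact$, where
\[
J_M(p)=\frac{p^2(1-p)^2d^2}{q(1-q)},\qquad J_H(p)=\frac{p^2(1-p)^2(a_G-a_B)^2}{a(1-a)}.
\]
By Lemma~\ref{lem:beliefs}, its mean is $p$ whatever is chosen. Because $r$ is quadratic, each implementation lowers the expectation of $r$ by exactly this variance. A loss incurred at date $t$ is borne then and at every later date, so its total weight is $\gamma\delta^t$, where $\gamma=\beta/(1-\delta)$. Under any strategies, the adviser's payoff from reputation $p$ is therefore $\gamma r(p)$ plus the expected discounted sum of \emph{net returns}. These are
\[
m_k(p)=U_M(p,k)-\gamma J_M(p),\qquad h(p)=U_H-\gamma\varepsilon J_H(p),\qquad 0,
\]
for $\M$ with $K=k$, for $\Hact$, and for withholding, respectively. All values below are net of $\gamma r(p)$.

\section{Interruptions in equilibrium}\label{sec:equilibrium}

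\subsection{The continuation problem}

When $K$ is publicly known, the candidate policy withholds if $p\in I$ and $K=1$, and releases otherwise. If every successor learns after $\M$, the policy's value $W=(W_0,W_1)$ is the unique bounded fixed point of the monotone $\delta$-contraction
\[
(\cT f)_0=\begin{cases}m_0+\delta\cP_Mf_1,&p<p_R,\\ h+\delta\cP_Hf_0,&p\ge p_R,\end{cases}
\qquad
(\cT f)_1=\begin{cases}m_1+\delta\cP_Mf_1,&p<p_R,\\ \delta f_0,&p\in I,\\ h+\delta\cP_Hf_0,&p\ge p_T.\end{cases}
\]
For $p\in I$, define
\[
A_D=m_1+\delta\cP_MW_1-\delta W_0,\qquad A_K=m_1+\delta\cP_MW_1-\delta W_1.
\]
Both are gains from releasing to an experienced worker. The first is measured against withholding. The second is measured against a hypothetical one-period postponement that leaves the next worker experienced.

\subsection{An example}

The example of \citet{LL2026} has initial reputation $p_0=5/16$ and
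\begin{equation}
\begin{gathered}
q_B=0.6,\quad q_G=0.75,\quad c_M=0.1,\quad b=0.01,\quad c_H=0.76,\\
\beta=14,\quad\delta=0.7,\quad\varepsilon=0.01,\quad a_B=0.4,\quad a_G=0.6,\quad\bar\kappa=0.0025.
\end{gathered}
\tag{W}\label{eq:W}
\end{equation}
Here $I=[1/3,2/5)$. The adviser starts below $I$, and one confirmed warning takes her into it, at $p_1=p^+(p_0)=25/69$.

\subsection{Existence and robustness}

Five conditions are stated in Appendix~\ref{app:conditions}. The first two consist of \eqref{eq:interior}, \eqref{eq:learn} and the crossing from $p_0$ into $I$. The next two fix the signs of one-period returns. The last asks for bounds on continuation values that are tight enough to sign $A_D$ and $A_K$.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c5}, there is a factorized Markov stationary sequential equilibrium, with net values $W_k$ at $x=k\in\{0,1\}$, that has the following properties.
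\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Outside $I$ the adviser releases at every $x$. For $p\in I$ there is a unique cutoff $\widehat x(p)\in(0,1)$ below which she strictly prefers to release and above which she strictly prefers to withhold.
\item At $(p_0,1)$ she releases, the worker chooses $\M$, and the successor strictly prefers to learn at every cost. Confirmation leads to $(p_1,1)$, where the adviser withholds. At the resulting state $(p_1,0)$ she releases again, and the worker chooses $\Hact$. The one-period gain $U_M(p,1)-\beta J_M(p)$ is positive at both $p_0$ and $p_1$.
\item Preserving knowledge for one postponement reverses her preference: $A_D(p_1)<0<A_K(p_1)$.
\item If $\theta=B$, the ensuing phase of intensive implementation ends almost surely.
\end{enumerate}
Moreover, Conditions~\ref{c1}--\ref{c5} hold at \eqref{eq:W} with $p_0=5/16$, and for all primitives and initial reputations in an open neighborhood of that point.
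\end{theorem}

This is Theorem~4.1 of \citet{LL2026} with a stronger robustness clause. Their clause, spelled out in their Lemma~A.6, says that near the example some equilibrium has the path in (ii) and the reversal in (iii). Here all of (i)--(iv) persist.

Appendix~\ref{app:general} derives (i)--(iv) from the conditions. Appendix~\ref{app:steps} reduces Condition~\ref{c5} to nine inequalities, and Appendix~\ref{app:example} checks them.

\section{What if knowledge survives every pause?}\label{sec:loss}

Corollary~5.2 of \citet{LL2026} concerns an economy with imposed transitions: withholding leaves $K$ unchanged, $\M$ sets it to one, and $\Hact$ sets it to zero. It is proved there by eighteen Bellman iterations on a computer. The theorem does not use this result, but the estimates of Appendix~\ref{app:example} give it directly.

\begin{corollary}
In that economy, at \eqref{eq:W}, the adviser strictly prefers to release at $(p_0,1)$ and at $(p_1,1)$.
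\end{corollary}

\begin{proof}
Optimal net values are nonnegative, since she can withhold forever. Withholding does not change the state, so the optimal value $w$ and the value $R$ of releasing satisfy $w=\max\{\delta w,R\}$. Release is therefore strictly optimal whenever $R>0$. At $p_0$, $R\ge m_1(p_0)>0$. At $p_1$, confirmation leads above $p_T$, where she can earn $h>0.235$. Hence $R>-0.003+0.7\cdot0.6\cdot0.235>0$.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

To verify the interruption in the example, it is enough to know which of a few intervals each posterior falls in. The price is precision: the bounds obtained on $A_D(p_1)$ and $A_K(p_1)$ are looser than those reported by \citet{LL2026}, although the theorem needs only the signs. In return, one calculation serves for the example and for all nearby economies. Some of its margins are small, and I make no claim about the size of the neighborhood.

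\appendix
\section{Equilibrium verification}\label{app:verification}

\subsection{The five conditions}\label{app:conditions}

Call a bounded pair $f=(f_0,f_1)$ a \emph{subsolution} if $f\le\cT f$, and a \emph{supersolution} if $\cT f\le f$. Since $\cT$ is monotone and $\cT^nf\to W$, subsolutions lie below $W$ and supersolutions lie above it. The conditions are those of \citet{LL2026}.

\begin{condition}\label{c1}
The inequalities \eqref{eq:interior} hold, $p_0<p_R$, and $p_1=p^+(p_0)\in(p_R,p_T)$.
\end{condition}

\begin{condition}\label{c2}
The inequalities \eqref{eq:learn} hold.
\end{condition}

\begin{condition}\label{c3}
$m_1(p_1)<0<U_M(p_1,1)-\beta J_M(p_1)$.
\end{condition}

\begin{condition}\label{c4}
$\inf_{p<p_R}m_0(p)>0$ and $\inf_{p\ge p_R}h(p)>0$.
\end{condition}

\begin{condition}\label{c5}
(a) There are an explicit subsolution $\ell$ and an explicit supersolution $u$ with
\[
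\sup_{I}\{m_1+\delta\cP_Mu_1-\delta\ell_0\}<0.
\]
(b) There are an explicit supersolution $u^K$ and lower values $f_1$ at $p^\pm(p_1)$, each supplied by a subsolution or by a feasible finite continuation plan, with
\[
m_1(p_1)+\delta\cP_Mf_1(p_1)-\delta u_1^K(p_1)>0.
\]
\end{condition}

\subsection{From the conditions to an equilibrium}\label{app:general}

Call a pair $f$ \emph{aligned} if
\[
f_1=f_0+b\ \text{ on }[0,p_R),\qquad f_1=\delta f_0\ \text{ on }I,\qquad f_1=f_0\ \text{ on }[p_T,1].
\]
The equation $W=\cT W$ shows that $W$ is aligned. By \ref{c4}, zero is a subsolution, so $W\ge0$ and then $W_0=(\cT W)_0>0$.

\begin{proof}[Proof of existence and of (i)--(iv)]
With continuation values $W$, withholding is worth $\delta W_0(p)$. The gain $A(p,x)$ from releasing instead is affine in $x$, and $A(p,0)=(1-\delta)W_0>0$. Outside $I$, $A(p,1)=W_1-\delta W_0>0$ because $W_1\ge W_0$ there. In $I$, \ref{c5}(a) and $\ell\le W\le u$ give $A(p,1)=A_D(p)<0$. So $A(p,\cdot)$ is positive outside $I$, and for $p\in I$ it decreases through a unique zero $\widehat x(p)\in(0,1)$.

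Let the adviser use these cutoffs, let workers implement as in Section~\ref{sec:workers}, and complete the strategies by Lemma~\ref{lem:learning}. Workers then optimize at every history, and Lemma~\ref{lem:beliefs} supplies consistent beliefs. Workers choose $\M$ only below $p_T$, where $\xi=1$. Whatever the adviser does, the next state thus has $x'=1$ after $\M$ and $x'=0$ otherwise. The bounded function
\[
\delta W_0(p)+\max\{A(p,x),0\}
\]
equals $W_k(p)$ at $x=k$, so it solves her Bellman equation. In a discounted problem with bounded returns and finitely many actions, a bounded solution is the optimal value, and any rule that uses only maximizing actions is optimal \citep{Blackwell1965}. This proves existence and (i).

The path in (ii) follows from (i), \ref{c1} and Lemma~\ref{lem:learning}. The one-period gain is at least $m_1(p_0)>0$ at $p_0$ by \ref{c4}, and is positive at $p_1$ by \ref{c3}.

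For (iii), $A_D(p_1)<0$ was shown above. Neither a subsolution nor a feasible plan can exceed the optimal value, so $f_1\le W_1$ at $p^\pm(p_1)$. Since also $W\le u^K$, \ref{c5}(b) gives $A_K(p_1)>0$.

For (iv), the intensive phase lasts as long as $p\ge p_R$. During it, given $\theta=B$, the log odds follow a random walk with bounded independent and identically distributed steps of mean
\[
\varepsilon\Bigl[a_B\log\frac{a_G}{a_B}+(1-a_B)\log\frac{1-a_G}{1-a_B}\Bigr].
\]
This is negative by strict concavity of the logarithm. By the strong law of large numbers, the walk almost surely falls below the log odds of $p_R$.
\end{proof}

\subsection{Step-function bounds}\label{app:steps}

Define three beliefs by
\[
p^+(\alpha)=p_R,\qquad p^+(\tau)=p_T,\qquad \sigma=p^-(\tau).
\]
The point of $\sigma$ is that $p^+\ge p_T$ if and only if $p^-\ge\sigma$.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
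\begin{tabular}{@{}cllll@{}}
\toprule
&Beliefs&Required inequality&Bounds at \eqref{eq:W}&Left side at \eqref{eq:W}\\
\midrule
1&$[0,\sigma]$&$m_1+1.01\delta<1.01$&$m_1\le0.3$&$\le1.007$\\
2&$[\sigma,p_R]$&$m_1+\delta[0.65q+1.01(1-q)]<0.65$&$m_1\le0.103,\ q\ge0.6375$&$\le0.64935$\\
3&$[p_R,1]$&$h+\delta[0.81(1-\varepsilon)+1.01\varepsilon]<0.81$&$h\le0.24$&$\le0.8084$\\
\midrule
4&$[0,\alpha]$&$m_1+0.22\delta>0.22$&$m_1\ge0.0666$&$\ge0.2206$\\
5&$[\alpha,p_R]$&$m_1+0.77\delta^2q>0.22$&$m_1\ge0,\ q\ge0.6$&$\ge0.22638$\\
6&$[p_R,1]$&$h+\delta[0.77(1-\varepsilon)+(0.22-b)\varepsilon]>0.77$&$h\ge0.235$&$\ge0.77008$\\
\midrule
7&$[p_R,\tau]$&$m_1+\delta[0.81\delta q+1.01(1-q)]<0.77\delta$&$m_1\le0.023,\ q\ge0.65$&$\le0.528435$\\
8&$[\tau,p_T]$&$m_1+\delta[0.81q+0.65(1-q)]<0.77\delta$&$m_1\le0.01,\ q\le0.66$&$\le0.53892$\\
9&$\{p_1\}$&$m_1+\delta[0.77q+0.22(1-q)]>0.81\delta^2$&$m_1\ge-0.003,\ q\ge0.65$&$\ge0.40125$\\
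\bottomrule
\end{tabular}
\caption{The nine inequalities. The last column is the exact result of substituting the bounds beside it. At \eqref{eq:W}, $0.77\delta=0.539$ and $0.81\delta^2=0.3969$.}
\label{tab:nine}
\end{table}

\begin{lemma}\label{lem:steps}
Suppose that \ref{c1} and \ref{c2} hold, that
\begin{equation}\label{eq:order}
\sigma<p_R<\tau<p_1,\qquad 0.3<\delta<0.8,
\end{equation}
and that each required inequality in Table~\ref{tab:nine} holds at all the beliefs listed for it. Then \ref{c5} holds.
\end{lemma}

\begin{proof}
Let $\ell$ and $u$ be the aligned pairs determined by
\begin{center}
\begin{tabular}{ccccc}
\toprule
&$[0,\sigma)$&$[\sigma,p_R)$&$I$&$[p_T,1]$\\
\midrule
$u_1$&$1.01$&$0.65$&$0.81\delta$&$0.81$\\
$\ell_1$&$0.22$&$0.22$&$0.77\delta$&$0.77$\\
\bottomrule
\end{tabular}
\end{center}
Thus $u_0=0.81$ and $\ell_0=0.77$ on $[p_R,1]$. By \eqref{eq:order}, $0.81\delta<0.65$ and $0.77\delta>0.22$.

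For an aligned pair $f$, the two components of $\cT f-f$ agree outside $I$, and $(\cT f-f)_1=0$ on $I$. It is therefore enough to check component $1$ below $p_R$ and component $0$ on $[p_R,1]$.

\emph{Upper bound.} Both components of $u$ are at most $1.01$. If $\sigma\le p<p_R$, then $p<\tau$, so $\sigma\le p^+<p_T$ and $u_1(p^+)\le0.65$. Lines 1--3 now give $\cT u\le u$.

\emph{Lower bound.} Everywhere $\ell_1\ge0.22$ and $\ell_0\ge0.22-b$. If $p\ge\alpha$, then $p^+\ge p_R$, so $\cP_M\ell_1\ge0.77\delta q$. Lines 4--6 now give $\ell\le\cT\ell$.

\emph{Withholding.} On $I$, $\delta\ell_0=0.77\delta$. If $p_R\le p<\tau$, then $u_1(p^+)=0.81\delta$ and $u_1(p^-)\le1.01$. If $\tau\le p<p_T$, then $p^+\ge p_T$ and $\sigma\le p^-<p_R$, so $u_1(p^+)=0.81$ and $u_1(p^-)=0.65$. Lines 7 and 8 are strict inequalities between continuous functions on compact intervals, so they give \ref{c5}(a).

\emph{Reversal.} Since $\tau<p_1<p_T$, the values of $\ell_1$ at $p^+(p_1)$ and $p^-(p_1)$ are $0.77$ and $0.22$, while $u_1(p_1)=0.81\delta$. Line 9 is \ref{c5}(b) with $f_1=\ell_1$ and $u^K=u$.
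\end{proof}

\subsection{The example and its neighborhood}\label{app:example}

At \eqref{eq:W}, $D=0.66$ and $q(p)=0.6+0.15p$. Inequalities \eqref{eq:interior} and \eqref{eq:learn} read $0.61<0.66<0.75$ and $0.0054>0.0034>0.0025$. Confirmation multiplies the odds by $5/4$ and disconfirmation by $5/8$, which gives
\[
\sigma=\tfrac14\ <\ \alpha=\tfrac27\ <\ p_0=\tfrac5{16}\ <\ p_R=\tfrac13\ <\ \tau=\tfrac8{23}\ <\ p_1=\tfrac{25}{69}\ <\ p_T=\tfrac25.
\]
So \ref{c1}, \ref{c2} and \eqref{eq:order} hold.

Since $p(1-p)\le1/4$ and $a(1-a)\ge6/25$, we have $J_H\le1/96$. With $\gamma\varepsilon=7/15$, this yields $0.235<h\le0.24$. Next,
\[
m_1(p)=0.3-0.15p-\frac{140\,p^2(1-p)^2}{32-4p-3p^2}.
\]
On $[0,1/2]$ the numerator of the fraction rises and its positive denominator falls, so $m_1$ is decreasing there. Substitution gives $m_1(0)=0.3$ and
\begin{gather*}
m_1(\sigma)=\tfrac{21}{80}-\tfrac{315}{1972}<0.103,\qquad
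m_1(\alpha)=\tfrac1{15},\qquad
m_1(p_R)=\tfrac{31}{1404}\in(0.022,0.023),\\
m_1(\tau)=\tfrac{51}{5290}<0.01,\qquad
m_1(p_1)=\tfrac{113}{460}-\tfrac{140\cdot1100^2}{69^2\cdot301\cdot477}\in(-0.003,-0.002).
\end{gather*}
Hence $m_0=m_1-b>0.012$ on $[0,p_R]$, which with the bound on $h$ gives \ref{c4}. Condition~\ref{c3} holds because $m_1(p_1)<0$ and
\[
U_M(p_1,1)-\beta J_M(p_1)=\delta\cdot\tfrac{113}{460}+(1-\delta)m_1(p_1)>0.
\]
As $m_1$ decreases and $q$ increases, the bounds on them in Table~\ref{tab:nine} follow from their values at the endpoints. The last column then verifies all nine inequalities, and Lemma~\ref{lem:steps} gives \ref{c5}.

Finally, perturb the primitives and $p_0$, keeping the five constants $0.22$, $0.77$, $0.65$, $0.81$ and $1.01$ fixed. Conditions~\ref{c1}--\ref{c4} and the hypotheses of Lemma~\ref{lem:steps} have just been verified as finitely many strict inequalities. Each compares functions that are jointly continuous in the belief and the parameters, at a point or on a compact interval whose endpoints vary continuously with the parameters. All of them therefore hold on an open neighborhood, and Lemma~\ref{lem:steps} gives \ref{c5} throughout it. The last assertion of Theorem~\ref{thm:main} follows. \qed

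\begin{thebibliography}{9}
\small

\bibitem[Blackwell(1965)]{Blackwell1965}
Blackwell, David. 1965. ``Discounted Dynamic Programming.'' \emph{Annals of Mathematical Statistics} 36(1): 226--235.

\bibitem[Denardo(1967)]{Denardo1967}
Denardo, Eric V. 1967. ``Contraction Mappings in the Theory Underlying Dynamic Programming.'' \emph{SIAM Review} 9(2): 165--177.

\bibitem[Holmstr\"om and Ricart i Costa(1986)]{HR1986}
Holmstr\"om, Bengt, and Joan Ricart i Costa. 1986. ``Managerial Incentives and Capital Management.'' \emph{Quarterly Journal of Economics} 101(4): 835--860.

\bibitem[Kreps and Wilson(1982)]{KW1982}
Kreps, David M., and Robert Wilson. 1982. ``Sequential Equilibria.'' \emph{Econometrica} 50(4): 863--894.

\bibitem[Lashkery and Lukyanov(2026)]{LL2026}
Lashkery, Shubh, and Georgy Lukyanov. 2026. ``Reputation without a Control Group.'' Working paper, \href{https://arxiv.org/abs/2609.17617}{arXiv:2609.17617}.

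\bibitem[Lukyanov and Vlasova(2026)]{LV2026}
Lukyanov, Georgy, and Anna Vlasova. 2026. ``Endogenous Vindication: Reputation and Effort in Expert Advice.'' Working paper, \href{https://arxiv.org/abs/2508.19676}{arXiv:2508.19676}.

\end{thebibliography}
\end{document}
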